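# Sharp Rates for Learning MDP Policies by ℓ₁-Regularized Logistic Regression with Any Number of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of a Boltzmann policy for a Markov decision process from $m$ independent state-action samples by $\ell_1$-constrained logistic regression. There are $H$ actions and $n$ features with values in $[0,1]$, and the target has $r$ nonzero weights of magnitude at most $K\ge1$. Hanawal, Liu, Zhu and Paschalidis gave a sample bound for this method that is polynomial in $H$. We determine its worst-case rate in high dimension up to absolute constants. When the largest constraint radius is of order $rK$ and $m\gtrsim r^2K^2\log 2n$, the excess log-loss is $O(rK\sqrt{\log(2n)/m})$, with no dependence on $H$. When also $n\ge m^2$, a rapidly mixing two-action example forces this loss, and regret of order $(r^2K^2\log n/m)^{1/4}$, for every choice of the radius. A second example shows that uniform convergence cannot give the upper bound. On a ball of large radius $B$, with $n\ge B^4$, $H\ge2^B$ and $m\ge B\log 2n$, its worst-case rate is $B^{3/2}\sqrt{\log n/m}$.

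## 1 Introduction

A Markov Decision Process (MDP) is often too large to solve, even though an expert can be observed controlling it. One can then fit a parametric policy to the expert's actions. If there are many candidate features and few relevant ones, a standard choice is maximum likelihood under an $\ell_1$ constraint.

Hanawal, Liu, Zhu and Paschalidis [1] analyzed this method for Boltzmann policies. Extending a result of Ng [2] from two actions to $H$, they showed that excess log-loss $\varepsilon$ is reached with a sample size logarithmic in the number of features and polynomial in the other parameters. The dependence on $H$ is stated there to be cubic. They deduced that the loss in average reward, or *regret*, is $O(\sqrt\varepsilon)$ times a condition number of the Markov chain.

We ask how far these guarantees can be improved for the same estimator. The dependence on $H$ matters because an action that combines several decisions ranges over an exponentially large set, so even a factor $\log H$ can be costly.

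### 1.1 Related Work

Let $B$ be the radius of the constraint. For two actions, the contraction inequality gives excess log-loss $O(B\sqrt{\log(2n)/m})$ [3]. Vector contraction [4] extends this to $H$ actions at the cost of a factor $\sqrt H$. The best bounds we know for the constrained estimator use $\ell_\infty$ covers of the scores and lose powers of $\log(Hm)$. Tewari and Chaudhuri [5] obtain such bounds for this parametrization in the context of ranking; see also [6], and [7] for smooth losses. Class-specific weight vectors [8] and regular designs [9] lead to different problems.

Stochastic mirror descent attains $O(B\sqrt{\log(2n)/m})$ for every $H$ [10], but this does not imply the same for the empirical minimizer. Feldman [11] showed that empirical minimization can need $\Omega(n)$ samples, both for Lipschitz convex losses on the $\ell_1$ ball and for smooth convex losses on the Euclidean ball. Carmon, Livni and Yehudayoff [12] separated empirical minimization from uniform convergence, with bounds linear in $n$. We use their decomposition into a gradient term and a Bregman divergence, and our second example builds on Feldman's construction.

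In linear regression with a fixed design, the Lasso can be limited to the rate $m^{-1/2}$ for every tuning parameter [13, 14]. Our first example uses the same conflict between underfitting and overfitting. It gives the full dependence on $r$, $K$ and $n$, and it applies to regret. For the general theory of log-loss imitation learning, see [15].

### 1.2 Contributions

All results assume independent samples and features in $[0,1]^n$. Put $\rho_0=B\sqrt{\log(2n)/m}$.

1. At constant confidence, the constrained estimator has excess log-loss $O(\rho_0\min\{1+\rho_0,\sqrt{\log H}\})$ relative to the best parameter in the ball (Theorem 4.1). For $\rho_0\le1$ this is the two-action rate, with no additional logarithm. The model need not be well specified.
2. For $n\ge m^2$ and $m\gtrsim r^2K^2\log n$, no choice of radius improves the resulting rates for log-loss or regret, even with two actions and a bounded condition number (Theorem 5.1).
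3. For $B\ge192$, $n\ge B^4$ and $m\ge B\log 2n$, worst-case uniform convergence is slower than $\rho_0$ by a factor of order at least $\sqrt{\min\{B,\log H\}}$. This is tight for $H\ge2^B$. For the same $B$ and $n$ and large $\rho_0$, approximate maximizers attain the bound in item 1, up to the trivial ceiling of order $B$ (Theorem 7.1).

The upper bound uses Maurey's sampling argument [16] at many scales, as in [17], and controls overfitting by mutual information, as in [18, 19]. Treating the scales separately would lose a logarithm. We avoid this by resampling each approximation so that the information costs telescope. Telescoping of entropies is familiar from correlation rounding [20].

Sections 2 and 3 describe the model and the estimator. Section 4 bounds the log-loss. Section 5 states the main result, and Section 6 proves it. Section 7 gives the example with many actions, and Section 8 concludes.

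**Notational conventions.** A prime denotes transposition, $\mathbf e$ is the all-ones vector, $e_j$ is a coordinate vector, and $[k]=\{1,\dots,k\}$. Logarithms are natural unless a base is shown. The letter $c$ and the symbols $\lesssim,\gtrsim$ refer to positive absolute constants, which we do not optimize. We write $I(\cdot\,;\cdot)$ for mutual information. The standard concentration, symmetrization and contraction inequalities used below are in [21].

## 2 Problem Formulation

Consider an MDP with a finite state set $\mathcal X$, an action set $\mathcal A$ of size $H\ge2$, and rewards $|R(x,a)|\le R_{\max}$. Given features $\phi:\mathcal X\times\mathcal A\to[0,1]^n$, the Boltzmann policy with parameter $\theta\in\mathbb R^n$ is
$$
\mu_\theta(a|x)=e^{\theta'\phi(x,a)-\psi_x(\theta)},\qquad \psi_x(\theta)=\log\sum_a e^{\theta'\phi(x,a)}.
$$
As in [1], each induced chain $P_\theta$ is assumed irreducible and aperiodic. Its stationary distribution is $\pi_\theta$ and its average reward is $\bar R(\theta)$.

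The target $\theta^*$ has at most $r\ge1$ nonzero entries, each of magnitude at most $K\ge1$. The samples $z_i=(x_i,a_i)$, $i\in[m]$, are independent with law $\mathcal D(x,a)=\pi_{\theta^*}(x)\mu_{\theta^*}(a|x)$. Their empirical distribution is $\hat{\mathcal D}$. Define
$$
\ell_z(\theta)=-\log\mu_\theta(a|x),\qquad \epsilon(\theta)=\mathbb E_{\mathcal D}\,\ell_z(\theta),\qquad \hat\epsilon(\theta)=\mathbb E_{\hat{\mathcal D}}\,\ell_z(\theta),
$$
and $\mathrm{Reg}(\theta)=\bar R(\theta^*)-\bar R(\theta)$.

The Kullback–Leibler divergence $\mathrm{KL}(\mu_{\theta_1}(\cdot|x)\|\mu_{\theta_2}(\cdot|x))$ equals
$$
D_x(\theta_1,\theta_2)=\psi_x(\theta_2)-\psi_x(\theta_1)-\nabla\psi_x(\theta_1)'(\theta_2-\theta_1).
$$
The derivatives $\partial_j\psi_x\in[0,1]$ and $\partial_j^2\psi_x\in[0,1/4]$ are the mean and variance of the $j$th feature. The functions $\ell_z$ and $D_x(\theta_1,\cdot)$ are convex and 1-Lipschitz for the $\ell_1$ norm.

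Let $\tau(P)=\frac12\max_{x,y}\|P(\cdot|x)-P(\cdot|y)\|_1$ be the ergodic coefficient, and put $\kappa(\theta)=1/(1-\tau(P_\theta))$. Section 6 of [1] shows that
$$
|\mathrm{Reg}(\theta)|\le R_{\max}(1+\kappa(\theta))\sum_x\pi_{\theta^*}(x)\|\mu_{\theta^*}(\cdot|x)-\mu_\theta(\cdot|x)\|_1 .
$$
The other condition numbers considered there may be used instead. By the inequalities of Pinsker and Jensen,
$$
|\mathrm{Reg}(\theta)|\le R_{\max}(1+\kappa(\theta))\sqrt{2(\epsilon(\theta)-\epsilon(\theta^*))}. \tag{1}
$$

## 3 Estimating the policy

Let $\Theta_B=\{\theta:\|\theta\|_1\le B\}$, and let $\theta_B$ be any minimizer of $\hat\epsilon$ on $\Theta_B$. We study the algorithm of [1] with training and validation sets of size $m$ each. Other fixed proportions change only the constants.

**Algorithm 1** ([1]). Fix a power of two $C\ge rK$.

1. Compute $\theta_B$ from the training set for $B=0,1,2,4,\dots,C$.
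2. Return as $\hat\theta$ the candidate with the smallest log-loss on the validation set.

## 4 Log-loss performance

In this section, $\mathcal D$ may be any distribution on $\mathcal X\times\mathcal A$. Fix $B>0$ and $\delta\in(0,1/2)$, and put
$$
\rho=B\sqrt{\log(2n/\delta)/m}.
$$

**Theorem 4.1.** *With probability at least $1-2\delta$, every $\theta\in\Theta_B$ satisfies*
$$
\epsilon(\theta)-\min_{\Theta_B}\epsilon\le52\Big(\hat\epsilon(\theta)-\min_{\Theta_B}\hat\epsilon\Big)+c\,\rho\min\big\{1+\rho,\sqrt{\log H}\big\}.
$$

The proof uses three lemmas.

For each $\theta\in\Theta_B$, fix a distribution with mean $\theta$ on the $2n$ vertices $\pm Be_j$. A *$k$-sample from $\theta$* is a sequence $V=(V_1,\dots,V_k)$ of independent draws from this distribution, and $\bar V$ denotes its average. Changing one draw moves $\bar V$ by at most $2B/k$ in $\ell_1$. Set
$$
\omega(k)=\min\Big\{\frac{B^2}{2k},\ B\sqrt{\frac{2\log H}{k}}\Big\}.
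$$

**Lemma 4.2.** *If $V$ is a $k$-sample from $\theta$, then for every $x$,*
$$
0\le\mathbb E\psi_x(\bar V)-\psi_x(\theta)=\mathbb E D_x(\theta,\bar V)\le\omega(k),\qquad \mathbb E\big[D_x(\theta,\bar V)^2\big]\le5\,\omega(k)^2 .
$$

**Proof.** The identity follows from $\mathbb E\bar V=\theta$. Let $Y_a=(\bar V-\theta)'\phi(x,a)$, so that
$$
\psi_x(\bar V)-\psi_x(\theta)=\log\sum_a\mu_\theta(a|x)e^{Y_a}.
$$
Hoeffding's lemma gives $\mathbb Ee^{\lambda Y_a}\le e^{\lambda^2B^2/(2k)}$. By Jensen's inequality, the displayed quantity has expectation at most $B^2/(2k)$. Its expectation is also at most $\mathbb E\max_aY_a\le B\sqrt{2\log H/k}$.

Write $\Delta=D_x(\theta,\cdot)$. A nonnegative function $f$ on $\mathbb R$ whose second derivative is at most $1/4$ has squared derivative at most $f/2$. Hence $\|\nabla\Delta\|_\infty^2\le\min\{1,\Delta/2\}$. By convexity, resampling one draw decreases $\Delta(\bar V)$ by at most $(2B/k)\|\nabla\Delta(\bar V)\|_\infty$. The one-sided form of the Efron–Stein inequality gives
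$$
\operatorname{Var}\Delta(\bar V)\le\frac{4B^2}{k}\min\{1,\omega(k)/2\}\le4\,\omega(k)^2 .
$$
The last step holds for each of the two possible values of $\omega(k)$. ∎

**Lemma 4.3.** *Let $S=(z_1,\dots,z_m)$ have the law $\mathcal D^m$ conditioned on an event of probability at least $\delta$. Let $Y$ be a finitely valued random variable, and let $F\subseteq\mathcal X\times\mathcal A$ be determined by $Y$. Put $\mathcal I=I(S;Y)+\log(1/\delta)$. Then, for every $\lambda>0$,*
$$
\mathbb E\,\mathcal D(F)\le2\,\mathbb E\,\hat{\mathcal D}(F)+\frac{2\mathcal I}m,\qquad
\mathbb E\,\hat{\mathcal D}(F)\le e^\lambda\,\mathbb E\,\mathcal D(F)+\frac{\mathcal I}{\lambda m}.
$$

**Proof.** The conditional law of $S$ given $Y$ has expected divergence at most $\mathcal I$ relative to $\mathcal D^m$. Apply the Donsker–Varadhan inequality to $u\,m\hat{\mathcal D}(F)$, conditionally on $Y$, and average. For every real $u$, this gives
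$$
u\,\mathbb E\,\hat{\mathcal D}(F)\le(e^u-1)\,\mathbb E\,\mathcal D(F)+\mathcal I/m.
$$
Take $u=-\log2$ for the first claim. Take $u=\lambda$ for the second, and use $e^\lambda-1\le\lambda e^\lambda$. ∎

The next lemma is the main step.

**Lemma 4.4.** *For each $z$, let $d_z:\Theta_B\to[0,2B]$ be 1-Lipschitz for the $\ell_1$ norm. Let $0<\eta\le\underline s$ and $s_k=B^2/(\eta k)$. Suppose that, whenever $s_k\ge\underline s$, a $k$-sample $V$ from any $\theta\in\Theta_B$ satisfies*
$$
|\mathbb Ed_z(\bar V)-d_z(\theta)|\le s_k\quad\text{for all }z. \tag{2}
$$
*Then, with probability at least $1-\delta$, every $\theta\in\Theta_B$ satisfies*
$$
\mathbb E_{\mathcal D}\,d_z(\theta)\le52\,\mathbb E_{\hat{\mathcal D}}\,d_z(\theta)+1900\,\underline s+260\,\rho^2/\eta. \tag{3}
$$

**Proof.** We may assume $\underline s\le B$, since otherwise (3) is trivial. Suppose that (3) fails for some parameter with probability at least $\delta$. Draw the sample $S$ conditionally on this event, and select a violating parameter $\theta=\theta(S)$. We show that (3) holds in expectation, which is a contradiction.

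Let $\mathcal K$ be the set of $k\in\{1,2,4,\dots\}$ with $s_k\ge\underline s$. It contains $1$, because $s_1\ge B$.

*Step 1: resampling.* Let $\mathrm{Ent}_k$ be the unconditional entropy of a $k$-sample from the random parameter $\theta(S)$. Fix $k\in\mathcal K$ and draw such a sample $V$. Given $V$, and independently of $S$, draw $W$ from the conditional law of the second half of a $2k$-sample whose first half equals $V$.

Then $S\to V\to W$ is a Markov chain, and $(V,W)$ has the law of a $2k$-sample from $\theta(S)$. Therefore
$$
I(S;W)\le I(V;W)=2\,\mathrm{Ent}_k-\mathrm{Ent}_{2k}=:J_k,\qquad I(S;V,W)=I(S;V)\le k\log2n.
$$
The first of these bounds telescopes across scales:
$$
\sum_{k\in\mathcal K}\frac{J_k}{k}=2\sum_{k\in\mathcal K}\Big(\frac{\mathrm{Ent}_k}{k}-\frac{\mathrm{Ent}_{2k}}{2k}\Big)\le2\,\mathrm{Ent}_1\le2\log2n. \tag{4}
$$

*Step 2: approximation errors.* Write $s=s_k$ and $p=2e^{-s/(2\eta)}$. For any fixed $z$ and fixed parameter, (2) and McDiarmid's inequality show that passing to the average of a $k$-sample changes $d_z$ by more than $2s$ with probability at most $2e^{-ks^2/(2B^2)}=p$. Define
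$$
F_1=\{z:|d_z(\theta)-d_z(\bar V)|>2s\},\qquad F_2=\{z:|d_z(\bar V)-d_z(\bar W)|>4s\}.
$$
Conditioning on $S$ gives $\mathbb E\,\mathcal D(F_1)\le p$ and $\mathbb E\,\hat{\mathcal D}(F_1)\le p$. The law of $(V,W)$ is a mixture of laws of two $k$-samples from a common parameter, so $\mathbb E\,\mathcal D(F_2)\le2p$.

This last argument does not apply to the points of $S$, which are dependent on $(V,W)$. For them we use the second inequality of Lemma 4.3, with $Y=(V,W)$ and $\lambda=s/(4\eta)$:
$$
\mathbb E\,\hat{\mathcal D}(F_2)\le4e^{-s/(4\eta)}+\frac{4\eta k\log(2n/\delta)}{sm}=4e^{-s/(4\eta)}+\frac{4\rho^2}{s^2}.
$$

*Step 3: one scale.* The set $G=\{z:d_z(\bar W)>7s\}$ is determined by $W$, and
$$
\{d_z(\theta)>13s\}\subseteq G\cup F_1\cup F_2,\qquad G\subseteq\{d_z(\theta)>s\}\cup F_1\cup F_2.
$$
Apply the first inequality of Lemma 4.3 to $G$ and insert the bounds from Step 2. We obtain
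$$
\mathbb E\,\mathcal D\{d_z(\theta)>13s\}\le2\,\mathbb E\,\hat{\mathcal D}\{d_z(\theta)>s\}+18e^{-s/(4\eta)}+\frac{8\rho^2}{s^2}+\frac{2(J_k+\log(1/\delta))}{m}. \tag{5}
$$

*Step 4: summation.* The scales $s_k$, $k\in\mathcal K$, form a geometric progression with ratio $1/2$. The largest is at least $B$ and the smallest is less than $2\underline s$. Thus, for $0\le y\le2B$,
$$
y\le26\,\underline s+13\sum_{k\in\mathcal K}s_k\mathbf 1\{y>13s_k\},\qquad \sum_{k\in\mathcal K}s_k\mathbf 1\{y>s_k\}\le2y.
$$
We also have
$$
\sum_{k\in\mathcal K}s_ke^{-s_k/(4\eta)}\le2\int_0^\infty e^{-u/(4\eta)}du=8\eta,\qquad \sum_{k\in\mathcal K}\frac1{s_k}\le\frac2\eta .
$$
Finally, (4) gives
$$
\sum_{k\in\mathcal K}s_k\,\frac{J_k+\log(1/\delta)}m\le\frac{2\rho^2}{\eta}.
$$
Multiplying (5) by $13s_k$ and summing yields
$$
\mathbb E\,\mathbb E_{\mathcal D}\,d_z(\theta)\le52\,\mathbb E\,\mathbb E_{\hat{\mathcal D}}\,d_z(\theta)+26\,\underline s+1872\,\eta+260\,\rho^2/\eta .
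$$
Since $\eta\le\underline s$, this is the required contradiction. ∎

**Proof of Theorem 4.1.** Let $\theta^\circ$ minimize $\epsilon$ on $\Theta_B$, and put $d_z=D_x(\theta^\circ,\cdot)$. This function differs from $\psi_x$ by an affine function, so Lemma 4.2 bounds the left side of (2) by $\omega(k)$. Condition (2) therefore holds if $\eta\le2$, and also if $\underline s\ge2\eta\log H$. We may thus choose
$$
\eta=\underline s=\min\{\rho,1\},\qquad\text{or}\qquad \eta=\frac{\rho}{\sqrt{2\log H}},\quad\underline s=\rho\sqrt{2\log H}.
$$
For the better choice, the last two terms of (3) sum to a quantity $\Gamma\lesssim\rho\min\{1+\rho,\sqrt{\log H}\}$.

Let $g=\nabla\epsilon(\theta^\circ)$ and $\hat g=\nabla\hat\epsilon(\theta^\circ)$. Hoeffding's inequality gives $\|g-\hat g\|_\infty\le\sqrt2\rho/B$ with probability at least $1-\delta$. Optimality of $\theta^\circ$ gives $g'(\theta-\theta^\circ)\ge0$ on $\Theta_B$. Hence, with probability at least $1-2\delta$, every $\theta\in\Theta_B$ satisfies
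$$
\begin{aligned}
\epsilon(\theta)-\epsilon(\theta^\circ)&=g'(\theta-\theta^\circ)+\mathbb E_{\mathcal D}\,d_z(\theta)\\
&\le52\big[g'(\theta-\theta^\circ)+\mathbb E_{\hat{\mathcal D}}\,d_z(\theta)\big]+\Gamma\\
&\le52\big[\hat\epsilon(\theta)-\hat\epsilon(\theta^\circ)+2\sqrt2\rho\big]+\Gamma .
\end{aligned}
$$
The theorem follows. ∎

**Remark.** The same proof applies to any convex losses with $\|\nabla\ell_z\|_\infty\le1/2$ whose gradients are $\beta$-Lipschitz from $\ell_1$ to $\ell_\infty$. Adding the centered increments $(V_l-\theta)/k$ one at a time bounds the left side of (2) by $2\beta B^2/k$. The choice $\eta=\underline s=\min\{\rho,1/(2\beta)\}$ then gives excess risk $O(\rho+\beta\rho^2)$ for every empirical minimizer. So smoothness removes the linear dependence on dimension over the $\ell_1$ ball, although it does not over the Euclidean ball [11].

## 5 Bounds on Regret

We return to samples generated by the target policy. Theorem 4.1 and inequality (1) suggest a regret rate of $m^{-1/4}$. We show that both steps are tight on the same MDP.

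### 5.1 Main Result

**Theorem 5.1.**

*(a) Let $\varepsilon,\delta\in(0,1)$, and suppose that, for a sufficiently large absolute constant $c$,*
$$
m\ge c\left(\frac{r^2K^2\log(2n/\delta)}{\varepsilon^2}+\frac C\varepsilon\log\frac{2+\log_2C}{\delta}\right).
$$
*Then, for any number of actions, the output of Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$
\epsilon(\hat\theta)-\epsilon(\theta^*)\le\varepsilon,\qquad|\mathrm{Reg}(\hat\theta)|\le R_{\max}(1+\kappa(\hat\theta))\sqrt{2\varepsilon}.
$$

*(b) Let $n\ge\max\{256m,2r\}$, and put*
$$
\varepsilon_m=\min\Big\{1,\ rK\sqrt{\log(n/m)/m}\Big\}.
$$
*There are a two-action MDP, features and a target as in Section 2, with $R_{\max}=1$ and $\kappa(\theta)\le2$ for all $\theta$, for which the following holds. With probability at least $1-3e^{-c\sqrt m}$, every radius $B\ge0$ and every minimizer $\theta_B$ satisfy*
$$
\epsilon(\theta_B)-\epsilon(\theta^*)\gtrsim\varepsilon_m,\qquad\mathrm{Reg}(\theta_B)\gtrsim\sqrt{\varepsilon_m}.
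$$

If $C\le2rK$, the first term in (a) dominates the second up to a constant. Suppose also that $n\ge m^2$ and that $m$ exceeds a large constant times $r^2K^2\log n$. At constant confidence, the worst-case excess log-loss of Algorithm 1 is then
$$
\Theta\Big(rK\sqrt{\log n/m}\Big).
$$
Over MDPs with $R_{\max}\le1$ and $\kappa\le2$, its worst-case regret is
$$
\Theta\Big((r^2K^2\log n/m)^{1/4}\Big).
$$
These rates are the same whether one allows two actions or arbitrarily many.

Part (b) covers every rule for selecting the radius, including one that knows the MDP. It concerns $\ell_1$-constrained maximum likelihood and is not a lower bound for all learners.

## 6 Proof of the Main Result

**Part (a).** The grid contains a radius $B\in[rK,2rK]$, and $\theta^*$ minimizes $\epsilon$ on this ball. By Theorem 4.1, the corresponding candidate has excess log-loss at most $\varepsilon/6$ with probability at least $1-\delta/2$.

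Condition on the training set. For any candidate $\theta$, let $\xi=\ell_z(\theta)-\ell_z(\theta^*)$ with $z\sim\mathcal D$. Then $|\xi|\le2C$ and $\mathbb Ee^{-\xi}=1$. The inequality $e^{-y}-1+y\ge y^2/(2+|y|)$ gives $\mathbb E\xi^2\le(2+2C)\mathbb E\xi$.

Apply Bernstein's inequality to the $2+\log_2C$ candidates. With probability at least $1-\delta/2$, each validation average of $\xi$ is within $\frac12\mathbb E\xi+\varepsilon/8$ of $\mathbb E\xi$. The selected candidate then has excess log-loss at most $3(\varepsilon/6)+4(\varepsilon/8)=\varepsilon$. The regret bound follows from (1). ∎

For part (b), we need features that can fit any pattern at small $\ell_1$ cost. Estimates of this kind are known from the study of shattering dimension [22]. We include a proof.

**Lemma 6.1.** *For integers $q,b\ge1$, there is a matrix $\Psi$ with entries $\pm1$, with $qb$ rows and $64q2^b$ columns, such that*
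$$
\|\Psi'\alpha\|_\infty\ge\frac{\|\alpha\|_1}{4\sqrt q}\qquad\text{for all }\alpha\in\mathbb R^{qb}.
$$
*Consequently, every $y\in\mathbb R^{qb}$ equals $\Psi v$ for some $v$ with $\|v\|_1\le4\sqrt q\,\|y\|_\infty$.*

**Proof.** Let $Q=64q$, and draw $u_1,\dots,u_Q$ independently and uniformly from $\{\pm1\}^q$. For a Euclidean unit vector $\gamma$, the bound $\mathbb E(\gamma'u_1)^4\le3$ and Hölder's inequality give $\mathbb E|\gamma'u_1|\ge1/\sqrt3$. Symmetrization and contraction give
$$
\mathbb E\sup_{\|\gamma\|_2=1}\Big(\mathbb E|\gamma'u_1|-\frac1Q\sum_{p=1}^Q|\gamma'u_p|\Big)\le2\sqrt{q/Q}=\frac14 .
$$
We can therefore fix the $u_p$ so that $Q^{-1}\sum_p|\gamma'u_p|\ge\|\gamma\|_2/4\ge\|\gamma\|_1/(4\sqrt q)$ for all $\gamma$.

Index the rows by $(j,l)\in[q]\times[b]$ and the columns by $(p,\sigma)\in[Q]\times\{\pm1\}^b$. Let the corresponding entry be $u_p(j)\sigma_l$. Splitting $\alpha$ into blocks $\alpha_1,\dots,\alpha_b\in\mathbb R^q$, we get
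$$
\|\Psi'\alpha\|_\infty=\max_p\sum_l|\alpha_l'u_p|\ge\sum_l\frac1Q\sum_p|\alpha_l'u_p|\ge\frac{\|\alpha\|_1}{4\sqrt q}.
$$
By comparison of support functions, the image of the unit $\ell_1$ ball under $\Psi$ contains the $\ell_\infty$ ball of radius $1/(4\sqrt q)$. ∎

**Part (b).** The example has one state with a weak signal and many states at which the target acts at random. A radius large enough to detect the signal also fits the noise, and the dynamics penalize such a fit.

*Parameters.* Set
$$
b=\min\Big\{m,\Big\lfloor\log_2\frac n{128m}\Big\rfloor\Big\},\qquad q=\lceil m/b\rceil,\qquad N=qb,
$$
and define $w>0$ by $w^2=10^{-8}\min\{1,rK\sqrt{b/m}\}$. Then $m\le N\le2m$, $w^2\gtrsim\varepsilon_m$ and $w^2m\ge10^{-8}\sqrt m$. The matrix $\Psi$ of Lemma 6.1 has at most $n/2$ columns.

*The MDP.* The states are $x_0$ and the pairs $(t,\sigma)\in[N]\times\{\pm1\}$. The actions are $\pm1$.

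- From $x_0$, the chain stays with probability $1/2$ and otherwise moves to a uniformly chosen pair.
- From $(t,\sigma)$, action $\sigma$ keeps the chain in place with probability $1/2$ and otherwise sends it to $x_0$. Action $-\sigma$ sends it to $x_0$.
- The reward is $1$ for action $+1$ at $x_0$, and $0$ otherwise.

Every $P_\theta$ is irreducible and aperiodic. Each of its rows gives mass at least $1/2$ to $x_0$, so $\kappa(\theta)\le2$.

*Features and target.* Let $\phi(x,a)=(\mathbf e+a\,u(x))/2$, with $u$ defined as follows. The first $r$ coordinates of $u(x_0)$ equal
$$
\nu=\frac{2\operatorname{artanh}w}{rK}\le\frac{3w}{rK},
$$
and the others vanish. The vector $u(t,\sigma)$ vanishes on the first $r$ coordinates, contains row $t$ of $\Psi$ in the next block, and is padded with zeros. The target equals $K$ on the first $r$ coordinates and $0$ elsewhere.

Under $\theta$, the mean action at $x$ is $f(x)=\tanh(\theta'u(x)/2)$. Write $f_0=f(x_0)$, $f_t=f(t,\pm1)$ and $F=N^{-1}\sum_{t=1}^Nf_t^2$. The target has $f_0=w$ and $F=0$.

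*Average reward.* A visit to $x_0$ has mean duration $2$, and a visit to $(t,\sigma)$ has mean duration $4/(3-\sigma f_t)$. An excursion from $x_0$ thus has mean duration
$$
L=\frac1N\sum_{t=1}^N\frac{12}{9-f_t^2}\ge\frac43\Big(1+\frac F9\Big).
$$
It follows that
$$
\bar R(\theta)=\frac{1+f_0}{2+L}\le\frac3{10}\cdot\frac{1+f_0}{1+2F/45},\qquad\bar R(\theta^*)=\frac3{10}(1+w). \tag{6}
$$
Under the target, $x_0$ has stationary probability $3/5$ and each index $t$ has probability $2/(5N)$.

*The sample.* Let $m_0$ be the number of samples at $x_0$, and let $A_0$ be the sum of their actions. Let $M$ be the number of indices $t$ that occur exactly once. Then
$$
\mathbb Em_0=0.6m,\qquad\mathbb EA_0=0.6wm,\qquad\mathbb EM=0.4m(1-0.4/N)^{m-1}\ge0.24m.
$$
Changing one sample changes each of these quantities by at most $2$. By McDiarmid's inequality, with probability at least $1-3e^{-c\sqrt m}$,
$$
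m_0\ge m/2,\qquad A_0\le wm,\qquad M\ge m/5. \tag{7}
$$

*The minimizers.* Assume (7), and let $\theta$ minimize $\hat\epsilon$ on any ball $\Theta_B$. We claim that $\bar R(\theta)\le3/10$. If $f_0\le0$, this follows from (6).

Suppose that $f_0>0$, so that $\theta_j>0$ for some $j\le r$. Put
$$
G=-2m\nabla\hat\epsilon(\theta)=\sum_i(a_i-f(x_i))\,u(x_i).
$$
Optimality gives $G'\theta=B\|G\|_\infty$. Since $\theta_j>0$, this forces
$$
\|G\|_\infty=G_j=\nu(A_0-m_0f_0).
$$
The left side is nonnegative, so (7) gives $f_0\le2w$. It also gives $\|G\|_\infty\le3w^2m/(rK)$.

The second block of $G$ is $\Psi'\alpha$, where $\alpha_t$ is the sum of $a_i-f_t$ over the samples with index $t$. By Lemma 6.1 and $q\le2m/b$,
$$
\|\alpha\|_1\le4\sqrt{\frac{2m}b}\cdot\frac{3w^2m}{rK}\le17\cdot10^{-8}\,m .
$$
An index that occurs once has $|\alpha_t|\ge1-|f_t|$. Hence $\sum_{t=1}^N|f_t|\ge M-\|\alpha\|_1\ge m/6$, and so $F\ge1/144$. Now $f_0\le2\cdot10^{-4}<1/3240\le2F/45$, and (6) proves the claim.

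Thus $\mathrm{Reg}(\theta)\ge3w/10$. Inequality (1), with $\kappa\le2$ and $R_{\max}=1$, then gives $\epsilon(\theta)-\epsilon(\theta^*)\ge w^2/200$. ∎

## 7 An example with many actions

The analysis in [1] proceeds by bounding the uniform deviation
$$
U=\sup_{\theta\in\Theta_B}|\hat\epsilon(\theta)-\epsilon(\theta)|.
$$
We show that this quantity does depend on the number of actions. Put
$$
\rho_0=B\sqrt{\log(2n)/m},\qquad h_*=\min\{B,\log_2H\}.
$$

**Theorem 7.1.**

*(a) For $B\ge1$ and every distribution $\mathcal D$, we have $\mathbb EU\lesssim\rho_0\sqrt{h_*}\,\log(eB/h_*)$.*

*For the remaining parts, let $B\ge192$, $n\ge B^4$ and $H\ge2$. Each asserts the existence of an MDP with at most $H$ actions, $n$ features, and a target whose only nonzero weight is $B/2$.*

*(b) There is such an instance with $\mathbb EU\gtrsim\min\{B,\rho_0\sqrt{h_*}\}$.*

*(c) Suppose that $s:=2^{-18}\min\{\rho_0^2,\rho_0\sqrt{\log H},B\}\ge3$. There is such an instance in which, with probability at least $0.9$, some $\theta\in\Theta_B$ satisfies*
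$$
\hat\epsilon(\theta)\le\min_{\Theta_B}\hat\epsilon+2e^{-s},\qquad\epsilon(\theta)-\epsilon(\theta^*)\ge s/4.
$$

Under these conditions on $B$ and $n$, take $H\ge2^B$ and a small $\varepsilon$. Parts (a) and (b) show that uniform convergence to accuracy $\varepsilon$ takes $\Theta(B^3\log n/\varepsilon^2)$ samples in the worst case. By Theorem 4.1, the estimator needs only $O(B^2\log n/\varepsilon^2)$.

### 7.1 Environment and features

Let $b=\lfloor\frac12\log_2n\rfloor$, so that $b\ge\frac12\log2n$. Take integers $h,q\ge1$ and a number $s$ satisfying
$$
2^h\le H,\qquad s\ge3h,\qquad64s\sqrt q\le B. \tag{8}
$$
Let $\Psi$ be the matrix of Lemma 6.1, with rows $\Psi_t$, and put $d=16h$. As in [11], choose vectors $\chi_T\in\{\pm1\}^d$, indexed by $T\subseteq[h]$, whose pairwise inner products are at most $d/2$. They exist because a random choice fails with probability at most $4^he^{-d/8}<1$.

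The states are the $N=qbh$ pairs $(t,i)\in[qb]\times[h]$, and the next state is always uniform. The actions are the subsets $T\subseteq[h]$. Call $T$ *risky* at $(t,i)$ if $i\in T$, and *safe* otherwise.

Set $\phi=(\mathbf e+u)/2$, where $u=0$ for safe actions and
$$
u\big((t,i),T\big)=\big(-12s/B,\ \chi_T(1)\Psi_t,\ \dots,\ \chi_T(d)\Psi_t\big)
$$
for risky ones. By (8), this uses $1+1024hq2^b\le B^22^b\le n$ coordinates. The remaining coordinates of $u$ are zero.

Call $\theta'u/2$ the *score* of an action. Safe actions always have score $0$. The target $\theta^*=(B/2)e_1$ gives every risky action score $-3s$, so it chooses a risky action with probability at most $e^{-3s}$.

**Lemma 7.2.** *For every set $E$ of states, there is $\theta^E\in\Theta_B$ such that $D_x(\theta^*,\theta^E)\ge s/2$ for $x\in E$ and $D_x(\theta^*,\theta^E)\le s/6$ for $x\notin E$. At states outside $E$, all risky scores lie in $[-7s,-s]$.*

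**Proof.** Let $T_t=\{i:(t,i)\in E\}$. For each $l\in[d]$, Lemma 6.1 provides $v_l$ with $(\Psi v_l)_t=8s\chi_{T_t}(l)/d$ for all $t$ and $\|v_l\|_1\le32s\sqrt q/d$. By (8), $\theta^E=(B/2,v_1,\dots,v_d)$ belongs to $\Theta_B$.

The score of a risky action $T$ at $(t,i)$ is $4s\chi_T'\chi_{T_t}/d-3s$. It equals $s$ if $T=T_t$, and lies in $[-7s,-s]$ otherwise. The action $T_t$ is risky at $(t,i)$ exactly when $(t,i)\in E$.

Let $Z_x$ be the average of the exponentiated risky scores at $x$. Each risky score differs from its target value by at most $4s$, so
$$
|D_x(\theta^*,\theta^E)-\log(1+Z_x)|\le(1+4s)e^{-3s}\le0.01 .
$$
On $E$ we have $\log(1+Z_x)\ge s-h\ge2s/3$. Off $E$ we have $Z_x\le e^{-s}$. The claims follow because $s\ge3$. ∎

### 7.2 Learning performance

**Proof of Theorem 7.1(b).** Take $q=1$, $s=B/64$ and $h=\min\{\lfloor\log_2H\rfloor,\lfloor s/3\rfloor\}$. Then (8) holds, $N\ge2$, and $N\gtrsim h_*\log2n$.

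Let $m_x$ count the samples at $x$, put $\zeta_x=1/N-m_x/m$, and let $E=\{x:\zeta_x>0\}$. This set depends only on the sampled states. Averaging over the sampled actions and using $\sum_x\zeta_x=0$, we find
$$
2\,\mathbb E[U\mid x_1,\dots,x_m]\ge\sum_x\zeta_xD_x(\theta^*,\theta^E)=\sum_x\zeta_x\Big(D_x(\theta^*,\theta^E)-\frac s3\Big)\ge\frac s6\sum_x|\zeta_x|.
$$
A centered binomial variable $Y$ with variance $v$ has $\mathbb EY^4\le3v^2+v$. Hölder's inequality then gives $\mathbb E|Y|\ge\frac12\min\{v,\sqrt v\}$. Here $v\ge m/(2N)$, so $\mathbb E\sum_x|\zeta_x|\ge\frac14\min\{1,\sqrt{N/m}\}$. ∎

**Proof of Theorem 7.1(c).** Take $h=\min\{\lfloor\log_2H\rfloor,\lfloor s/3\rfloor\}$ and $q=\lfloor(B/(64s))^2\rfloor$. Then (8) holds, and
$$
N\ge\frac{B^2}{8192s^2}\cdot\frac{\log2n}2\cdot\frac{\min\{\log H,s\}}6=\frac{m\rho_0^2\min\{\log H,s\}}{98304\,s^2}\ge2m.
$$
Let $E$ be the set of unobserved states. It contains at least half of the states, so $\epsilon(\theta^E)-\epsilon(\theta^*)\ge s/4$.

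On a sample with a safe action, every parameter has loss at least $\log2^{h-1}$, and the loss of $\theta^E$ exceeds this by at most $e^{-s}$. On a sample with a risky action, the loss of $\theta^E$ is at most $8s+e^{-s}$. If $\hat p$ is the fraction of risky samples, then
$$
\hat\epsilon(\theta^E)-\min_{\Theta_B}\hat\epsilon\le e^{-s}+8s\hat p.
$$
By Markov's inequality, $8s\hat p>e^{-s}$ has probability at most $8se^{-2s}<0.1$. ∎

**Proof of Theorem 7.1(a).** Put $f_i=\ell_{z_i}-\log H$, so that $|f_i|\le B$ on $\Theta_B$. By symmetrization, it suffices to bound $\mathbb E\sup_\theta|m^{-1}\sum_i\sigma_if_i(\theta)|$ for a fixed sample and independent random signs $\sigma_i$.

For two sequences $V,W$ of $k$ vertices, define
$$
g_i(V,W)=\tfrac12f_i(\bar V)+\tfrac12f_i(\bar W)-f_i\big(\tfrac12(\bar V+\bar W)\big).
$$
Let $\mathbb E_{\theta,k}$ denote expectation over independent $k$-samples $V,W$ from $\theta$, and let $k_0$ be the power of two in $[h_*,2h_*)$. Lemma 4.2 shows that $\mathbb E_{\theta,k}f_i(\bar V)\to f_i(\theta)$ as $k\to\infty$. Telescoping gives
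$$
f_i(\theta)=\mathbb E_{\theta,k_0}f_i(\bar V)-\sum_{k=k_0,2k_0,4k_0,\dots}\mathbb E_{\theta,k}\,g_i(V,W). \tag{9}
$$
Affine terms cancel in $g_i$, so $0\le g_i\le\frac12D_{x_i}(\theta,\bar V)+\frac12D_{x_i}(\theta,\bar W)$. By Lemma 4.2, the vector $g=(g_1,\dots,g_m)$ satisfies $\mathbb E_{\theta,k}\|g\|_2\le\sqrt{5m}\,\omega(k)$.

There are at most $(2n)^{2k}$ vectors $g(V,W)$, and this collection does not depend on $\theta$. The maximum of $|\sigma'g|/\|g\|_2$ over its nonzero members has expectation $O(\sqrt{k\log2n})$. Treating the first term of (9) in the same way, we obtain
$$
\mathbb EU\lesssim\sqrt{\frac{\log2n}m}\Big(B\sqrt{k_0}+\sum_{k=k_0,2k_0,\dots}\sqrt k\,\omega(k)\Big).
$$
The terms with $k\ge B^2/h_*$ are at most $B^2/(2\sqrt k)$, and they sum to $O(B\sqrt{h_*})$. Other terms occur only if $h_*=\log_2H<B$. There are $O(\log(eB/h_*))$ of them, each at most $B\sqrt{2\log H}$. ∎

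## 8 Conclusion

We determined how far the guarantees of [1] can be improved for their estimator. For bounded features, radii of order $rK$ and $m\gtrsim r^2K^2\log 2n$, the number of actions can be removed from the bounds entirely. When also $n\ge m^2$, the remaining dependence on $r$, $K$, $n$ and $m$ is sharp, both for log-loss and for regret at a bounded condition number. With exponentially many actions, an analysis through uniform convergence necessarily loses a factor of order $B$ in the sample size.

Two questions remain. The bounds on uniform convergence differ by the factor $\log(eB/h_*)$ when $H<2^B$. Also, Theorem 7.1(c) concerns approximate maximizers of the likelihood, and we have not shown that exact maximizers are equally poor in that regime.

## References

[1] M. K. Hanawal, H. Liu, H. Zhu and I. Ch. Paschalidis, "Learning policies for Markov decision processes from data," arXiv:1701.05954, 2017.

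[2] A. Y. Ng, "Feature selection, L1 vs. L2 regularization, and rotational invariance," *ICML*, 2004.

[3] S. M. Kakade, K. Sridharan and A. Tewari, "On the complexity of linear prediction: Risk bounds, margin bounds, and regularization," *NIPS*, 2008.

[4] A. Maurer, "A vector-contraction inequality for Rademacher complexities," *ALT*, 2016.

[5] A. Tewari and S. Chaudhuri, "Generalization error bounds for learning to rank: Does the length of document lists matter?" *ICML*, 2015.

[6] Y. Lei, Ü. Dogan, D.-X. Zhou and M. Kloft, "Data-dependent generalization bounds for multi-class classification," *IEEE Trans. Inform. Theory*, 2019.

[7] N. Srebro, K. Sridharan and A. Tewari, "Smoothness, low noise and fast rates," *NIPS*, 2010.

[8] F. Abramovich, V. Grinshtein and T. Levy, "Multiclass classification by sparse multinomial logistic regression," arXiv:2003.01951.

[9] H. Chardon, M. Lerasle and J. Mourtada, "Finite-sample performance of the maximum likelihood estimator in logistic regression," arXiv:2411.02137.

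[10] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, 2009.

[11] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," *NIPS*, 2016.

[12] D. Carmon, R. Livni and A. Yehudayoff, "The sample complexity of ERMs in stochastic convex optimization," *AISTATS*, 2024.

[13] A. S. Dalalyan, M. Hebiri and J. Lederer, "On the prediction performance of the Lasso," *Bernoulli*, 2017.

[14] Y. Zhang, M. J. Wainwright and M. I. Jordan, "Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators," *Electron. J. Statist.*, 2017.

[15] D. J. Foster, A. Block and D. Misra, "Is behavior cloning all you need? Understanding horizon in imitation learning," arXiv:2407.15007.

[16] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–81.

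[17] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," *SODA*, 2016.

[18] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," *NIPS*, 2017.

[19] A. R. Asadi, E. Abbe and S. Verdú, "Chaining mutual information and tightening generalization bounds," *NeurIPS*, 2018.

[20] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *SODA*, 2012.

[21] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[22] S. Mendelson and G. Schechtman, "The shattering dimension of sets of linear functionals," *Ann. Probab.*, 2004.
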